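# A sharp threshold for the optimal draw in a Bradley–Terry knockout tournament

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a knockout tournament with $2^m$ players under the Bradley–Terry model, in which the strongest player beats the weakest with probability $(1+\eta)/2$. We prove that if $m\le 1+1/\eta$, then a given player's chance of winning is maximized by sorting the opponents. This holds even if the organizer may re-pair the survivors after each round. It fails for some strengths as soon as $m>2+1/\eta$. For $m\ge 3+1/\eta$, the largest possible relative improvement on the sorted draw is $2^{-(1+o(1))/\eta}$ as $\eta\to0$, uniformly in $m$. Under the restriction $\eta\le\kappa/m$, the optimal draw can be found in polynomial time when $\kappa\le1$, and finding it is NP-hard when $\kappa>1$. We also determine which criteria in a natural cone are always optimized by the standard seeding.

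## 1 Introduction

In the simplest probability model for sports, each player has a numerical strength, and the chance of winning a match depends only on the two strengths. Aldous [1, section 6] asks what this model says about the draw for a single-elimination tournament. The standard seeding gives the best of 4 players the greatest possible chance, but need not do so for the best of 8. So which draw does, and is the standard one optimal in any sense?

We study these questions in the Bradley–Terry case. Here is what we find.

- When the players are evenly enough matched, one explicit draw is optimal for all strengths. We determine how many rounds this persists for, to within one round (Theorem 1).
- In longer tournaments that draw can be beaten. For a small spread of strengths, the possible gain is exponentially small in the reciprocal of the spread, however many players there are. We find the exponent (Theorem 2).
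- The threshold is also, asymptotically, the point at which finding the exact optimum becomes NP-hard (Theorem 3).
- The standard seeding has a maximin property. But for 8 or more players, within a natural cone of criteria, it is always optimal only for trivial ones. This proves a precise form of a conjecture in [1] (Theorem 10).

### 1.1 The probability model

A player of strength $x>0$ beats a player of strength $y>0$ with probability $x/(x+y)$, independently of other matches. This is the Bradley–Terry model [3], which is the logistic case of the model in [1].

There are $n=2^m$ players, with $m\ge2$. One of them, *our player*, has strength $t$. We assume that the $n-1$ opponents have strengths in $I=[1,\rho]$ and that $t\le\rho$, where $\rho>1$. Put

$$\eta=\frac{\rho-1}{\rho+1},\qquad w=\frac{\rho}{\rho+1}=\frac{1+\eta}{2}.$$

Any set of players can be rescaled to fit this description, with $\rho$ the ratio of the largest strength to the smallest. The corresponding $\eta$ is called the *edge* of that set. Our player need not be the strongest.

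### 1.2 Designs and schemes

A *design* assigns the players to the leaves $0,1,\dots,n-1$ of the complete binary tree. The players below a vertex form a *sub-bracket*. By symmetry we put our player at leaf $0$.

For $0\le k<m$, *block* $k$ is the sub-bracket on leaves $2^k,\dots,2^{k+1}-1$. Its winner, whose strength we call $Y_k$, is the opponent our player must beat in round $k+1$. So

$$\mathbb P(\text{our player wins})=\prod_{k=0}^{m-1}\mathbb E\,u(Y_k),\qquad u(x):=\frac{t}{t+x}.\tag{1}$$

The *sorted design* places the opponents on leaves $1,\dots,n-1$ in increasing order of strength. Whatever the results of a round, the surviving opponents are again in increasing order.

A *scheme* is any rule for pairing all the survivors before each round, using the results so far. Every design is a scheme.

**Discussion of earlier work.** Horen and Riezman [8] compared designs for 4 and 8 teams with monotone win probabilities. For larger tournaments, Vu and Shoham [12] give heuristics and bounds, and Hennessy and Glickman [7] use numerical search. Sorting is a natural heuristic, and we do not claim it as a new idea. We know of no earlier theorem proving it optimal for general $n$ and all strengths in a range.

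Vu, Altman and Shoham [11] proved that optimizing the design is NP-hard for general and for approximately monotone win probabilities, and left the monotone case open. Aziz et al. [2] proved hardness for deterministic results. Bradley–Terry probabilities are monotone, so Theorem 3 covers the case left open in [11], but its purpose is to locate where hardness begins.

Re-pairing between rounds was studied by Hwang [9]. Other objectives and axioms for seedings appear in [4, 10], and [5] is a survey.

## 2 The probability model and the sorted design

### 2.1 Initial heuristics

Two things favor the sorted design. It puts weak players in the small blocks, where each one counts most. It also pairs like with like, which slows the rise in the average strength of the survivors.

Both arguments presume that our player wants every opponent to be weak, and this can be false. Take $t=\rho$ and fill blocks $0,\dots,m-2$ with players of strength 1. Fill the last block with players of strength $\rho$, except for one *special* sub-bracket of size $2^{m-1-D}$, where $D\ge1$. Its winner, of strength $X$ say, needs $D$ more wins to reach the final. So

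$$\mathbb P(\text{our player wins})=w^{m-1}\,\mathbb E\,g(X),\qquad g(x)=\tfrac12+q^D\left(\tfrac12-q\right),\quad q=\frac{x}{x+\rho}.\tag{2}$$

Here

$$\frac{dg}{dq}=(D+1)\,q^{D-1}(q_*-q),\qquad q_*=\frac{D}{2(D+1)}.\tag{3}$$

At $x=1$ we have $q=q_0:=(1-\eta)/2$. Hence $g'(1)>0$ exactly when $(D+1)\eta>1$. In that case our player would like the outsider to be a little *stronger*, so as to be more likely to remove the dangerous rivals.

This suggests that sorting should fail after about $1/\eta$ rounds. The main point of the paper is that nothing else makes it fail earlier.

### 2.2 The threshold

**Theorem 1.** *(a) If $(m-1)\eta\le1$ then, for all strengths as in section 1.1, the sorted design maximizes our player's chance of winning over all schemes.*

*(b) If $(m-2)\eta>1$ then there are such strengths, with $t=\rho$, for which another design is strictly better.*

For $m\ge3$ the condition in (a) says $\rho\le m/(m-2)$. It covers the following ranges.

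| number of players | 8 | 16 | 32 | 64 |
|---|---|---|---|---|
| $\mathbb P(\text{strongest beats weakest})$ at most | 3/4 | 2/3 | 5/8 | 3/5 |

To measure what can be gained beyond the threshold, write

$$G(m,\eta)=\sup\ \frac{\mathbb P(\text{our player wins under the scheme})}{\mathbb P(\text{our player wins under the sorted design})}-1,$$

where the supremum is over all schemes and all strengths as in section 1.1.

**Theorem 2.** *(a) For each $\varepsilon\in(0,1)$ there is $\eta_0>0$ such that $G(m,\eta)\le2^{-(1-\varepsilon)/\eta}$ for all $\eta\le\eta_0$ and all $m$.*

*(b) There is an absolute constant $c>0$ such that $G(m,\eta)\ge c\,\eta^5\,2^{-1/\eta}$ whenever $\eta\le1/2$ and $m\ge3+1/\eta$. This gain is achieved by a design.*

**Theorem 3.** *Fix a rational $\kappa>0$. Consider the following problem. We are given $n=2^m$ positive integer strengths with edge at most $\kappa/m$, one of the players, and a rational $p$. Is there a design in which that player wins with probability at least $p$?*

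*The problem is solvable in polynomial time if $\kappa\le1$. It is NP-complete if $\kappa>1$, even when the given player has the largest strength and all strengths are bounded by a polynomial in $n$.*

### 2.3 Beating the sorted design

*Proof of Theorems 1(b) and 2(b).* Use the example in section 2.1, with $D\le m-3$ and $(D+1)\eta>1$. Let $s\in(1,\rho)$ be the strength at which $q=q_*$, so that $g(s)>g(1)$. Give half of the special players strength 1 and the other half strength $s$.

In the sorted design, the four quarters of the special sub-bracket have strengths $(1,1,s,s)$, and $\mathbb P(X=s)=\pi:=s/(1+s)$. Rearranging them as $(1,s,1,s)$ gives

$$\mathbb P(X=s)=\pi^2+2\pi^2(1-\pi)=\pi+\pi(1-\pi)(2\pi-1).$$

By (2), the relative gain is at least

$$\pi(1-\pi)(2\pi-1)\,\big(g(s)-g(1)\big)>0.$$

Taking $D=m-3$ proves Theorem 1(b).

For Theorem 2(b), take $D=\lceil1/\eta\rceil$. Then $s-1\ge q_*-q_0\ge\eta^2/4$, so $\pi(1-\pi)(2\pi-1)$ is at least a constant times $\eta^2$. By (3),

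$$g(s)-g(1)\ge\tfrac12(D+1)\,q_0^{D-1}(q_*-q_0)^2,$$

which is at least a constant times $\eta^3\,2^{-1/\eta}$. □

## 3 An optimality theorem

We prove Theorem 1(a) by showing that, if the later rounds will be sorted, it is best to sort the present round too.

For use in section 4 we allow slightly more general matches. A match of *weight* $\theta\in[0,1]$ is decided by the Bradley–Terry model with probability $\theta$, and otherwise by a fair coin. A reader interested only in Theorem 1 may take every weight to be 1.

### 3.1 Following one path through the draw

For $b\in I$ and a function $\phi$ on $I$, define

$$T_{b,\theta}\phi(x)=p(x)\phi(x)+(1-p(x))\phi(b),\qquad p(x)=\theta\frac{x}{x+b}+\frac{1-\theta}{2}.$$

This is the expected value of $\phi$ at the winner of a match between strengths $x$ and $b$.

Fix a leaf of block $k$, with strength $x$. Condition on the strengths $b_1,\dots,b_k$ of the winners of the sub-brackets that join its path to the top of the block. Their distribution does not depend on $x$. The conditional expectation of $u(Y_k)$ is $Su(x)$, where $S=T_1\cdots T_k$ and $T_l$ is the operator for the match against $b_l$.

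The *total weight* of such a product $S$ is the sum of the weights of its matches. Our first task is to bound how quickly such products can destroy monotonicity.

For a smooth function $\phi$ write $\hat\phi(x)=\phi(\rho)-\phi(x)$. Say that $\phi$ has *debt at most $s$* if $\hat\phi\ge0$ and

$$x\phi'(x)\ge\Big(\frac{x}{\rho-x}-s\Big)\hat\phi(x),\qquad 1\le x<\rho.\tag{4}$$

A function with debt at most $1/(\rho-1)$ is nondecreasing.

**Lemma 4.** *Let $S$ have total weight $\Theta$.*

*(a) If $\phi$ has debt at most $s$, where $s\ge-1/(\rho+1)$, then $S\phi$ has debt at most $s+w\Theta$.*

*(b) $S\phi$ is nondecreasing if $\phi(x)=x/(x+b)$ with $0<b\le\rho$ and $\Theta\le1/\eta-1$. It is also nondecreasing if $\phi(x)=x$ and $\Theta\le1/\eta-2$.*

*Proof.* For $\phi(x)=x/(x+b)$ we have

$$\frac{x\phi'(x)}{\hat\phi(x)}=\frac{x}{\rho-x}+\frac{x}{x+b}.$$

So this function has debt at most $-1/(\rho+1)$, and therefore so does $p$. The function $x$ has debt at most 0.

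With $y=x/(x+b)\in[1-w,w]$ for $b\in I$, we also have

$$xp'(x)=\theta y(1-y)\le\theta w\min(y,\tfrac12)\le\theta w\,p(x).$$

For (a) it suffices to treat $\psi=T_{b,\theta}\phi$. Directly,

$$\hat\psi(x)=p(x)\hat\phi(x)+\hat p(x)\hat\phi(b)\ \ge\ p(x)\hat\phi(x)\ \ge\ 0.\tag{5}$$

Differentiating the equality in (5) gives

$$x\psi'=p\,x\phi'+xp'\,\hat\phi(b)-xp'\,\hat\phi\ \ge\ \Big(\frac{x}{\rho-x}-s\Big)\hat\psi-\theta w\,\hat\psi.$$

This proves (a). Part (b) follows because

$$\frac1{\rho-1}+\frac1{\rho+1}=w\Big(\frac1\eta-1\Big),\qquad \frac1{\rho-1}\ge w\Big(\frac1\eta-2\Big).\qquad\square$$

The next identity is the key to the proof. Write $\iota(x)=x$. For one match,

$$x\,T_{b,\theta}\phi(x)=T_{b,\theta}(\iota\phi)(x)+e(x)\phi(b),$$

where

$$e(x)=(x-b)(1-p(x))=\theta b\Big(\frac{2x}{x+b}-1\Big)+\frac{1-\theta}{2}(x-b).$$

Write $e_l$ for the function $e$ belonging to $T_l$. Iterating gives

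$$x\,S\phi(x)=S(\iota\phi)(x)+\sum_{l=1}^kK_l(x)\,(T_{l+1}\cdots T_k\phi)(b_l),\qquad K_l=T_1\cdots T_{l-1}e_l.\tag{6}$$

Up to an additive constant, $e_l$ is a nonnegative combination of the two functions in Lemma 4(b). When the weight is 1, only the first function appears.

Now consider a tournament with $j$ rounds. Within each block, give weight $\theta_d$ to the matches at *depth* $d$, where depth 1 is the last match of the block. Our player's own matches have weight 1.

Let $F_j(z_1,\dots,z_{2^j-1})$ be our player's chance of winning when leaf $i$ has strength $z_i$. Let $P_j(\mathbf z)$ be $F_j$ evaluated at the increasing rearrangement of $\mathbf z$. We will assume one of the following.

**(A)** All $\theta_d=1$, and $j\eta\le1$.

**(B)** $\theta_1=1$ and $\sum_d\theta_d\le1/\eta-2$.

A path within a block has at most $j-1$ matches. So under (A) its total weight is at most $1/\eta-1$.

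**Lemma 5.** *Assume (A) or (B). Let $x$ and $y$ be two of the arguments of $F_j$.*

*(a) $F_j$ is nonincreasing in $x$.*

*(b) For $c\in I$, both $(t+x)F_j$ and $(t+x)\,T_{c,1}F_j$ are nondecreasing in $x$. Here the operator acts on the variable $x$.*

*(c) $\partial_x\partial_y\big[(x+y)F_j\big]\le0$.*

*Proof.* By (1), as a function of $x$, $F_j$ is a positive multiple of an average of functions $Su$. Since $u(x)=1-x/(x+t)$, Lemma 4 gives (a).

Since $(t+x)u(x)=t$, identity (6) gives

$$(t+x)\,Su(x)=t+\sum_lK_l(x)\,(T_{l+1}\cdots T_ku)(b_l).$$

The coefficients of the $K_l$ are positive, and each $K_l$ is nondecreasing by Lemma 4. This proves the first assertion of (b).

For the second, apply the same formula to $T_{c,1}S$. No $K_l$ involves the last operator of the product, and that operator has weight 1. So the total weights occurring in the $K_l$ are still at most the total weight of $S$, and Lemma 4 applies again.

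For (c), first suppose that $x$ and $y$ lie in different blocks. Then $F_j=A(x)B(y)$ with $A,B>0$. Put $\alpha=-A'/A$ and $\beta=-B'/B$. Parts (a) and (b) give $0\le x\alpha\le1$ and $0\le y\beta\le1$. So

$$\partial_x\partial_y\big[(x+y)AB\big]=AB\,\big[\beta(x\alpha-1)+\alpha(y\beta-1)\big]\le0.$$

Now suppose that they lie in the same block. Condition on the winners of all the other sub-brackets that join their two paths. Let $\theta$ be the weight of the match where the paths meet. Let $S$ and $S'$ describe the two paths before that match, acting on $x$ and $y$ respectively. Let $S_0$ describe the path after it, and put $\phi=S_0u$. The conditional expectation of $u(Y_k)$ is $SS'h$, where

$$h(x,y)=\theta\,\frac{x\phi(x)+y\phi(y)}{x+y}+(1-\theta)\,\frac{\phi(x)+\phi(y)}2.$$

Applying (6) in each variable gives

$$(x+y)\,SS'h=SS'\big[(x+y)h\big]+\sum_lK_l(x)H_l(y)+\sum_l\tilde K_l(y)\tilde H_l(x).\tag{7}$$

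Each $H_l$ is an average, over some distribution of $a\in I$, of the functions $S'T_{a,\theta}S_0u$. So $H_l$ is nonincreasing by Lemma 4, and likewise $\tilde H_l$. The functions $K_l$ and $\tilde K_l$ are nondecreasing. Hence both sums in (7) have nonpositive mixed derivative.

The first term on the right of (7) is a function of $x$, plus a function of $y$, plus

$$\frac{1-\theta}{2}\,\big[S\iota(x)\,S'\phi(y)+S\phi(x)\,S'\iota(y)\big].$$

This last expression vanishes under (A). Under (B), each product has one nondecreasing and one nonincreasing factor. □

### 3.2 Pairing four players

Call a function $H$ *submodular* if

$$H(x,y)+H(x',y')\le H(x,y')+H(x',y)\qquad\text{for }x\ge x',\ y\ge y'.$$

**Lemma 6.** *Let $P(x,y)$ be symmetric and nonincreasing in each variable, and suppose $(x+y)P(x,y)$ is submodular. Four players of strengths $a\ge b\ge c\ge d$ are paired in two matches of weight 1. The expected value of $P$ at the two winners is maximized by the pairing $(ab)(cd)$.*

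*Proof.* Give the point $(x,y)$ mass $xy$, and use these masses to form averages. We claim that, for $x\ge x'$ and $y\ge y'$, the average of $P$ over $\{(x,y),(x',y')\}$ is at most its average $v$ over $\{(x,y'),(x',y)\}$.

Consider the functions $M=(x+y)(v-P)$ and $h=xy/(x+y)$. The function $h$ is increasing in each variable. Label the top corner of the rectangle 1 and the bottom corner 0. Label the other two corners $+$ and $-$ so that

$$M_+\ge0\ge M_-,\qquad h_+M_++h_-M_-=0.$$

Monotonicity of $P$ gives $M_1\ge M_+$. Submodularity gives $M_0\ge M_++M_--M_1$. Therefore

$$\begin{aligned}h_1M_1+h_0M_0&\ge(h_1-h_0)M_1+h_0(M_++M_-)\\&\ge h_1M_++h_0M_-\\&\ge h_+M_++h_-M_-=0,\end{aligned}$$

which is the claim.

Let $A_1,A_2,A_3$ be the averages of $P$ over

$$\{(a,b),(c,d)\},\qquad\{(a,c),(b,d)\},\qquad\{(a,d),(b,c)\}.$$

These sets have total masses $\mu_1=ab+cd$, $\mu_2=ac+bd$ and $\mu_3=ad+bc$. The claim gives $A_1\le A_2\le A_3$. Also $\mu_1-\mu_2=(a-d)(b-c)\ge0$.

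The pairings $(ab)(cd)$, $(ac)(bd)$ and $(ad)(bc)$ have expected values

$$\frac{\mu_2A_2+\mu_3A_3}{\mu_2+\mu_3},\qquad\frac{\mu_1A_1+\mu_3A_3}{\mu_1+\mu_3},\qquad\frac{\mu_1A_1+\mu_2A_2}{\mu_1+\mu_2}.$$

The first is the largest. □

To pass from $F_j$ to $P_j$ we need to know what happens when two opponents change places. The *tie condition* is

$$\partial_iF_j(\mathbf z)\le\partial_{i+1}F_j(\mathbf z),\tag{8}$$

required whenever $\mathbf z$ is sorted and $z_i=z_{i+1}$ is interior to $I$ and different from the other coordinates.

**Proposition 7.** *Assume (A) or (B), and assume (8). Our player and $2^{j+1}-1$ opponents play one round of matches of weight 1. The payoff is $P_j(\text{surviving opponents})$ if our player wins, and 0 otherwise. Then the expected payoff is maximized by the first-round pairing of the sorted design.*

*Proof.* Fix all but two arguments $x,y$ of $P_j$, and put $H=(x+y)P_j$. We first show that $H$ is submodular.

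Take $x$ interior to $I$ and different from the fixed arguments. As a function of $y$, the derivative $\partial_xH$ is continuous on each side of $y=x$. It is nonincreasing on each side by Lemma 5(c). As $y$ increases past $x$, the strength $x$ moves from some leaf $i+1$ to leaf $i$. So $\partial_xH$ jumps by $2x(\partial_iF_j-\partial_{i+1}F_j)\le0$. Since $H$ is Lipschitz, integrating over $x$ shows that it is submodular.

After conditioning on the other matches, Lemma 6 therefore applies to any two matches not involving our player. Among the opponents not facing our player, we may pair the two strongest together without lowering the expected payoff, then the next two, and so on.

So it suffices to compare the pairings $\pi_i$, in which our player meets the $i$th weakest opponent $z_i$ and the others are paired consecutively. Under each $\pi_i$, the surviving opponents emerge in sorted order.

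The pairings $\pi_{i-1}$ and $\pi_i$ differ only by exchanging $z_{i-1}$ and $z_i$. Let $c$ be the strength of the player who meets whichever of these two does not meet our player. Given the other results, the two expected payoffs are respectively

$$u(z_{i-1})\,T_{c,1}F_j(z_i)\qquad\text{and}\qquad u(z_i)\,T_{c,1}F_j(z_{i-1}).$$

The first is at least the second, by Lemma 5(b). So $\pi_1$ is best. □

### 3.3 Proof of Theorem 1(a)

Take all weights to be 1. We show by induction on $j\le m$ that the sorted design is optimal among schemes with $j$ rounds, for all opponents' strengths in $I$. The case $j=1$ is trivial.

Suppose the assertion holds for some $j\le m-1$. Then (A) holds. In the setting of (8), write $z_i=z_{i+1}=y$. Displaying only these two coordinates, optimality of the sorted design gives

$$F_j(y-\delta,\,y+\delta)\ge F_j(y+\delta,\,y-\delta)$$

for small $\delta>0$. Letting $\delta\to0$ proves (8).

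With $j+1$ rounds, the induction hypothesis says that the best chance available after the first round is $P_j$. By Proposition 7, the sorted first round is optimal. □

## 4 Beyond the threshold

### 4.1 Proof of Theorem 2(a)

In a long tournament, Lemma 5(a) fails. We restore it by reducing the weights of the deep matches. This gives an upper bound for every scheme. It also barely affects the sorted design, where deep matches have little influence.

Fix $\varepsilon$ and take $\eta$ small. Constants $C$ depend only on $\varepsilon$. Put

$$D=\lfloor(1-\varepsilon)/\eta\rfloor,\qquad\theta_d=\min\big(1,(2/3)^{d-D}\big).$$

Then $\sum_d\theta_d=D+2$, so (B) holds.

**Step 1: derivative bounds.** Let $v$ be a sub-bracket of block $k$, whose winner needs $h$ more wins to win the block. Let $f_v(x)$ be the expectation of $-u(Y_k)$ when the winner of $v$ is replaced by a player of strength $x$. We claim that, on $I$,

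$$C^{-1}2^{-h}\|u'\|\le f_v'\le C\,2^{-h}\|u'\|,\tag{9}$$

where $\|\cdot\|$ is the supremum norm. It suffices to prove this for each product $S(-u)$ in the average that defines $f_v$.

We have $|p-\frac12|\le\theta\eta/2$, $\ 0\le p'\le\theta/4$ and $\rho-1\le4\eta$. Hence

$$\big|2(T_{b,\theta}\phi)'-\phi'\big|\le4\theta\eta\,\|\phi'\|.\tag{10}$$

Since $\eta\sum_d\theta_d\le1$, iterating (10) gives the upper bound.

By Lemma 4(a), $\psi=S(-u)$ has debt at most $w(D+2)$. For small $\eta$ this is at most $(1-\varepsilon/2)/(\rho-1)$. So (4) gives

$$\psi'(x)\ge\frac\varepsilon2\,\frac{\hat\psi(x)}{\rho-x}.$$

Iterating (5), with $p\ge(1-\theta\eta)/2$, gives $\hat\psi(x)\ge C^{-1}2^{-h}\|u'\|(\rho-x)$. This proves (9).

By (9) and (10), if $v$ is one half of $v^*$ then

$$2f_v'\ge(1-C\eta)\,f_{v^*}'\quad\text{on }I.\tag{11}$$

**Step 2: the tie condition.** Suppose $z_i=z_{i+1}=y$ in a sorted vector. For an increasing function $f$, put

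$$\Gamma_f(b)=\frac{y-b}{y+b}\,f'(y)+\frac{2b}{(y+b)^2}\big(f(y)-f(b)\big).$$

This has the sign of $y-b$, and its absolute value increases when $f'$ increases pointwise. Suppose $v$ is one half of $v^*$, the other half has a winner of strength $b$, and the match between the halves has weight $\theta$. Differentiating $f_v=\mathbb E\,T_{b,\theta}f_{v^*}$ gives

$$2f_v'(y)-f_{v^*}'(y)=\theta\,\mathbb E\,\Gamma_{f_{v^*}}(b).\tag{12}$$

First suppose that leaf $i$ ends block $k$, so that leaf $i+1$ begins block $k+1$. Within their blocks, the first meets only strengths at most $y$, and the second meets only strengths at least $y$. By (12),

$$f_i'(y)\ge2^{-k}|u'(y)|\ge2f_{i+1}'(y).$$

Also $\mathbb Eu(Y_k)\le\rho\,\mathbb Eu(Y_{k+1})$ and $\rho\le2$. Taking logarithmic derivatives in (1) proves (8) in this case.

Now suppose the two leaves lie in one block. Let $A\ni i$ and $B\ni i+1$ be the halves of the smallest sub-bracket containing both. Let $f$ be the function attached to that sub-bracket, and $\theta$ the weight of its last match. Write $Y_A$ and $Y_B$ for the strengths of the winners of $A$ and $B$.

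Let $A=A_1\supset A_2\supset\dots\supset A_{r+1}=\{i\}$ be the successive halves containing $i$. Let $a_l\le y$ be the strength of the winner of $A_l\setminus A_{l+1}$. The last match of $A_l$ has weight at least $(2/3)^l\theta$. Summing (12) along the path and using (11) gives

$$2^{r+1}f_i'(y)\ge f'(y)+\theta\,\mathbb E\Gamma_f(Y_B)+\theta\sum_{l=1}^r\Big(\tfrac23(1-C\eta)\Big)^l\,\mathbb E\Gamma_f(a_l).$$

The player of strength $a_l$ needs $l$ more wins to win $A$, and $\Gamma_f(y)=0$. So

$$\mathbb E\Gamma_f(Y_A)\le\sum_{l=1}^rw^l\,\mathbb E\Gamma_f(a_l).$$

For small $\eta$ we have $w\le\frac23(1-C\eta)$, and therefore

$$2^{r+1}f_i'(y)\ge f'(y)+\theta\,\mathbb E\Gamma_f(Y_A)+\theta\,\mathbb E\Gamma_f(Y_B).$$

In $B$ all the corresponding $\Gamma$ terms are nonpositive. The same argument shows that $2^{r+1}f_{i+1}'(y)$ is at most this same right side. So $f_i'(y)\ge f_{i+1}'(y)$, which is (8).

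**Step 3: every scheme is bounded by $P_m$.** We show by induction that no scheme with $j$ rounds of ordinary matches gives our player a chance greater than $P_j$. This is trivial for $j=1$.

With $j+1$ rounds, the induction hypothesis and Proposition 7 bound the chance by that of a sorted first round of weight 1 followed by the payoff $P_j$. Now reduce the weights in that round to their prescribed values $\theta_d$. This favors the weaker opponent in each match. Since $P_j$ is nonincreasing, the expected payoff can only rise, and it becomes $P_{j+1}$.

**Step 4: $P_m$ is close to the true sorted value.** In the sorted design, restore the weights to 1 one match at a time, starting with the deepest.

Consider the last match of a sub-bracket $v$, at depth $d>D$. When it is changed, the matches above it still have their prescribed weights, so (9) applies. Its win probability changes by at most $\eta/2$. Therefore $\mathbb Eu(Y_k)$ changes by at most

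$$C\eta\,2^{-d}\,\|u'\|\times(\text{length of the range of strengths in }v).$$

Because the design is sorted, these lengths sum to at most $\rho-1$ over all matches at depth $d$ in all blocks. Also $\|u'\|/\min_Iu\le\rho$. By (1), the logarithm of our player's chance changes in total by at most $C\eta^22^{-D}$.

Together with Step 3, this gives $G(m,\eta)\le C\eta^22^{-D}$. For small $\eta$ this is at most $2^{-(1-\varepsilon)/\eta}$. □

### 4.2 Two lemmas for Theorem 3

Past the threshold, our player wants the special sub-bracket of section 2.1 to produce a strong winner. This turns out to be a balancing problem. We first show that the sub-bracket is forced to exist.

**Lemma 8.** *Suppose $1/m\le\eta\le0.1$ and $t=\rho$. Let $N<n/2$ be a power of 2. Suppose $n/2-1+N$ opponents have strength 1 and the rest have strength $\rho$. Call a design* good *if the weak players fill blocks $0,\dots,m-2$ and one sub-bracket of the last block. All good designs give our player the same chance. Every other design gives a chance smaller by at least $n^{-C}$, for an absolute constant $C$.*

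*Proof.* Let $R$ be the probability that a given sub-bracket has a weak winner. In terms of its two halves,

$$R=\tfrac{1-\eta}2(R_1+R_2)+\eta R_1R_2.\tag{13}$$

Define $\lambda>1$ by $2^{-\lambda}=(1-\eta)/2$. We claim that $R\le\varphi^\lambda$, where $\varphi$ is the fraction of weak players in the sub-bracket.

Suppose the halves have weak fractions $a>0$ and $b=\tau a$, with $\tau\le1$. The slack in the induction step is

$$\Big(\frac{a+b}2\Big)^\lambda-2^{-\lambda}(a^\lambda+b^\lambda)-\eta(ab)^\lambda=2^{-\lambda}a^\lambda d(\tau)+\eta b^\lambda(1-a^\lambda),\tag{14}$$

where $d(\tau)=(1+\tau)^\lambda-1-(2^\lambda-1)\tau^\lambda$. Now $d(0)=d(1)=0$, and $d'(\tau)/\tau^{\lambda-1}$ is decreasing. So $d\ge0$, which proves the claim. Equality $R=\varphi^\lambda$ holds when the weak players form one sub-bracket. For $\tau\le1/2$ we also have

$$d(\tau)\ge\big(\lambda-(2^\lambda-1)2^{1-\lambda}\big)\tau=(\lambda-1-\eta)\tau\ge0.4\,\eta\tau.$$

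Our player's chance is $2^{-m}\prod_k(1+\eta R^{(k)})$, where $R^{(k)}$ refers to block $k$. Suppose blocks $0,\dots,m-2$ contain $j\ge1$ strong players in total. Compared with a good design, those blocks lower the logarithm of the product by at least $4j\eta/((1+\eta)n)$. The last block raises it by at most $2j\eta\lambda/n$. Since $\eta\le0.1$, the net loss is at least $\eta/n$. This suffices, because the chance itself is at least $1/n$.

Suppose instead that $j=0$, but the weak players in the last block do not form a sub-bracket. Take a minimal sub-bracket of that block whose weak set is neither empty nor a sub-bracket. Its halves have weak fractions $a\ge b$ that are powers of $1/2$, not both 1. So either $\tau\le1/2$ or $a=b\le1/2$. In both cases (14) is at least $n^{-C}$. By (13), at least a quarter of this deficit survives each later round. □

For numbers $v_1,\dots,v_N$ placed on the leaves of a complete binary tree, define

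$$Q=\sum_B\frac1{|B|}\Big(\sum_{i\in B}v_i\Big)^2,$$

where the sum is over sub-brackets $B$ of size at least 2.

We use the following known result [6, problem SP16]. In *numerical three-dimensional matching* we are given three lists $(a_i),(b_i),(c_i)$ of $\ell$ integers each. The question is whether they can be split into triples with sum zero, each using one entry from each list. This is NP-complete even when the entries are polynomially bounded in $\ell$.

**Lemma 9.** *From such an instance one can compute in polynomial time a power of two $N$, polynomially bounded positive integers $v_1,\dots,v_N$, and a number $Q^*$, with the following property. The minimum of $Q$ over placements equals $Q^*$ if the instance is solvable, and is at least $Q^*+3/4$ otherwise.*

*Proof.* We first make the instance symmetric. Take an integer $K$ greater than three times every absolute value. Add $K$, $3K$ and $-4K$ to the entries of the three lists respectively. Append to each list the negatives of its entries, and then zeros until the length is a power of 2.

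For $i,j,k\in\{-1,0,1\}$, the equation $i+3j-4k=0$ forces $i=j=k$. So a zero-sum triple cannot mix original, negated and padding entries, and solvability is unchanged. Each list now sums to zero. Moreover, a solvable instance has a solution whose triples come in opposite pairs.

Keep the same notation for the new lists, and let $Z\ge1$ bound their absolute values. Put $M=1000\ell Z$ and $L=10\ell M$. Use $N=4\ell$ numbers, $\ell$ of each of four types:

$$A_i=L+M+a_i,\qquad B_i=-L+b_i,\qquad C_i=-M+3c_i,\qquad D_i=0.$$

Put $Q^*=\ell M^2+6\sum_ic_i^2$. Call a placement *regular* if every sub-bracket of size 4 has the form $(AB)(CD)$, up to symmetry.

If the sum of some first-round pair has a nonzero coefficient of $L$, then $Q\ge(L-3M)^2/2>Q^*+1$. Otherwise there are $\ell$ pairs of type $AB$, and the other $\ell$ pairs have coefficients of $M$ summing to $-\ell$. The coefficient of $M^2$ in the terms of $Q$ from sizes 2 and 4 is then $\ell$ for a regular placement, and at least $\ell+1/4$ for any other. In the latter case

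$$Q\ge(\ell+\tfrac14)M^2-48\ell MZ>Q^*+1.$$

In a regular placement, a group of four built from entries $a,b,c$ contributes

$$\frac{(M+a+b)^2+(3c-M)^2}2+\frac{(a+b+3c)^2}4=M^2+M(a+b-3c)+6c^2+\tfrac34(a+b+c)^2.$$

So sizes 2 and 4 contribute $Q^*+\frac34\sum(a+b+c)^2$ in total. This is at least $Q^*+3/4$ unless the triples solve the instance.

If they do solve it, each group has sum $2c$. Placing opposite groups side by side then makes every larger sub-bracket sum to zero, so $Q=Q^*$.

Finally, add a constant to all the numbers to make them positive. This changes $Q$ by an amount independent of the placement, and we adjust $Q^*$ accordingly. □

### 4.3 Proof of Theorem 3

The winning probabilities in a design can be computed exactly by recursion up the tree. For integer strengths $x_i$ they have common denominator $\prod_{i<j}(x_i+x_j)$, so this takes polynomial time. Hence the problem is in NP. For $\kappa\le1$ it is solved by Theorem 1(a).

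Let $\kappa>1$, and fix an integer $J\ge2$ with $\kappa(1-1/J)>1$. Take $v_1,\dots,v_N$ from Lemma 9, with $N=2^k$. By padding we may assume $k$ is large. Put

$$m=Jk,\qquad\eta=\kappa/m\le0.1,\qquad D=m-1-k.$$

Then $n=N^J$, and $(D+1)\eta=\kappa(1-1/J)$ is a constant greater than 1. By (3), $g'(1)\ge n^{-C}$. Constants here may depend on $\kappa$.

Use the strengths of Lemma 8, but raise $N$ of the weak players, the *items*, to strengths $1+\delta v_i$. Take $\delta=(n\max_iv_i)^{-C'}$ for a large integer constant $C'$. After clearing denominators, all strengths are polynomially bounded integers, and the edge is $\kappa/m$.

The probability of any complete list of results is a product of $n-1$ match probabilities. Differentiating these products shows that, in every design, the $r$th derivative in $\delta$ of our player's chance has absolute value at most $(Cn\max_iv_i)^r$ for $r\le3$. We may therefore compare designs by successive Taylor coefficients at $\delta=0$, provided the gaps between them are inverse polynomial.

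*Order zero.* By Lemma 8, every good design beats every other design.

*Order one.* Consider a good design. By (2), an item in the special sub-bracket contributes $Bv_i$ to the coefficient of $\delta$, where

$$B=w^{m-1}g'(1)/N\ge n^{-C}.$$

An item in one of blocks $0,\dots,m-2$ contributes a negative amount. So the designs in which the items fill the special sub-bracket beat all others.

*Order two.* In such a design, item $i$ wins the special sub-bracket with probability

$$\frac1N\Big(1+\frac\delta2\sum_{r=0}^{k-1}(v_i-\bar v_{i,r})\Big)+O(\delta^2),$$

where $\bar v_{i,r}$ is the mean of $v$ over the sub-bracket of size $2^r$ that joins the path of $i$.

Let $Q_r$ be the sum in the definition of $Q$, taken over sub-brackets of size $2^r$ only. Expanding squares gives $\sum_iv_i\bar v_{i,r}=2Q_{r+1}-Q_r$. Summing over $r$ gives $Q+Q_k-Q_0$, and $Q_k-Q_0$ does not depend on the placement. Expanding $g$ about 1 in (2) now gives

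$$\mathbb P(\text{our player wins})=p_0-\tfrac12B\delta^2Q+O(\delta^3),$$

where $p_0$ does not depend on the placement, and the implied constant is polynomially bounded.

Compute the exact chance $p_1$ and the value $Q^{(1)}$ for any one such design, and put

$$p=p_1-\tfrac12B\delta^2\big(Q^*+\tfrac12-Q^{(1)}\big).$$

By Lemma 9, some design achieves at least $p$ if and only if the matching instance is solvable. □

## 5 What the standard design optimizes

Number the players as seeds $1,\dots,n$, from strongest to weakest. The *standard design* pairs seed $i\le n/2$ with seed $n+1-i$, and treats that pair as seed $i$ in the standard design for $n/2$ players.

Let $N_{k,r}$ be the number of the top $k$ seeds who win at least $r$ matches. Consider the criteria

$$\sum_{k=1}^{n-1}\sum_{r=1}^mc_{k,r}\,\mathbb EN_{k,r},\qquad c_{k,r}\ge0.\tag{15}$$

Up to additive constants, these include the chance that the best player wins, minus the expected rank of the winner, and the criterion of Peres recorded in [1]. Section 6.1 of [1] ends with an informal conjecture, which we read as saying that no reasonable criterion makes the standard design always optimal. Part (b) below proves this for the class (15).

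**Theorem 10.** *(a) Fix $k$ and $w\in(1/2,1)$. Consider all matrices of win probabilities in which each of the top $k$ seeds beats each of the other players with probability at least $w$. Among all designs, the standard design maximizes the worst-case probability that one of the top $k$ seeds wins.*

*(b) Let $n\ge8$. The standard design maximizes (15) over designs, for all Bradley–Terry strengths, if and only if every coefficient other than $c_{1,1}$ and $c_{n-1,1}$ is zero.*

*Proof of (a).* Suppose the halves of a sub-bracket are won by top seeds with probabilities $a$ and $b$. The corresponding probability for the whole is at least

$$w(a+b)-(2w-1)ab.\tag{16}$$

This is increasing in $a$ and $b$. So the worst case occurs when all the relevant win probabilities equal $w$.

Under the substitution $v=w-(2w-1)a$, recursion (16) becomes $v=v'v''+w(1-w)$, and we want to minimize $v$. Define $v_0(0)=w$, $v_0(1)=1-w$, and

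$$v_{r+1}(j)=v_r(\lfloor j/2\rfloor)\,v_r(\lceil j/2\rceil)+w(1-w).$$

Each sequence $v_r$ is log-convex. Indeed, the successive ratios of the product term are those of $v_r$, each repeated twice, and adding a positive constant preserves log-convexity. So $v_r(i)v_r(j-i)$ is smallest for an even split. By induction, it is optimal to split the top seeds as evenly as possible at every vertex.

The standard design does this. At the level with $M$ sub-brackets, each run of seeds $jM+1,\dots,(j+1)M$ has exactly one member in each sub-bracket.

*Proof of (b).* The two permitted terms are both maximized by pairing seeds 1 and $n$.

Conversely, suppose the standard design is always optimal. By continuity we may use tied strengths, and limits in which one strength tends to 0 or $\infty$. Number the blocks as seen from seed 1. Block 1 is $\{n/2,\,n/2+1\}$, and the pair $\{2,n-1\}$ lies in block $m-1\ge2$. We make five comparisons.

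(i) Give seed 1 strength 2 and the others strength 1. A player in block $j$ wins at least $r$ matches with probability $2^{-r}\big(1-\frac13(\frac23)^j1_{\{j<r\}}\big)$. Exchanging seeds $n/2$ and $n-1$ increases $\mathbb EN_{k,r}$ for $r\ge2$ and $n/2\le k\le n-2$, and changes no other term. So those coefficients vanish.

(ii) Give seed $n$ strength $1/2$ and the others strength 1. For $j\ge1$ the probability is now $2^{-r}\big(1+3^{-j-1}1_{\{j<r\}}\big)$. Exchanging seeds 2 and $n/2$ shows in the same way that $c_{k,r}=0$ for $r\ge2$ and $2\le k<n/2$.

In the next two comparisons we exchange the pairs $\{n/2,n/2+1\}$ and $\{2,n-1\}$. This leaves all terms with $r=1$ unchanged.

(iii) Give seeds $1,\dots,n/2+1$ strength 2, seed $n$ strength 0, and the rest strength 1. Seed 1 beats the winner of a block $j\ge1$ with probability $(1+R/3)/2$, where $R$ is the chance that this winner has strength 1. In block 1, the exchange raises $R$ from 0 to $1/3$. In the last block, $R$ starts at most $1/3$ and remains positive. So $\mathbb EN_{1,r}$ increases for every $r\ge2$, while $\mathbb EN_{n-1,r}$ is unchanged. Hence $c_{1,r}=0$ for $r\ge2$.

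(iv) Give seeds $1,\dots,n/2-1$ strength 2 and the rest strength 1. Seed $n$ beats a block winner with probability $(1-A/3)/2$, where $A$ is the chance that this winner has strength 2. In block 1, the exchange multiplies this probability by $7/9$. In the last block it lowers $A$ by at most $4/9$, by (16), and so multiplies the probability by at most $11/9$. Since $77/81<1$, $\mathbb EN_{n-1,r}$ increases for every $r\ge2$. Hence $c_{n-1,r}=0$ for $r\ge2$.

(v) Only the terms with $r=1$ remain. Give seed 1 infinite strength, seed $n$ strength 0, and the rest strength 1. Replace the pairs $\{1,n\},\{2,n-1\}$ by $\{1,n-1\},\{2,n\}$. This raises $\mathbb EN_{k,1}$ by $1/2$ for $2\le k\le n-2$, and leaves the other two terms unchanged. □

## 6 Further questions

Theorem 1 leaves at most one value of $m$ undecided for each $\eta$.

**Open Problem 11.** *Is the sorted design optimal among designs whenever $(m-2)\eta\le1$?*

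The calculation in section 2.1 makes sense for other smooth win probability functions, and suggests the same threshold. Our proof does not cover them, because Lemmas 5 and 6 use the algebraic form $x/(x+y)$.

**Open Problem 12.** *Does Theorem 2 hold for other smooth win probability functions, such as the Normal distribution function?*

Finally, Theorem 2(a) concerns small edges only, and Theorem 3 concerns exact optimization.

**Open Problem 13.** *For arbitrary Bradley–Terry strengths, is there a polynomial-time approximation scheme for maximizing the best player's chance?*
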